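# MINIMAX ESTIMATION OF SHIFTED CONNECTING INTENSITIES IN DENSE DYNAMIC NETWORKS

Claude

*Autonomous unpublished manuscript*

The roles of cell types in a developing neural circuit are inferred from how quickly they connect to one another. This timing is hard to measure, because a connection can form only after the later of two unobserved activation times. We determine how accurately it can be measured in the shape invariant dynamic stochastic block model of Zhang and Chen. We observe $m\le p^{3/2}$ dense networks, each with its own $p$ nodes and activation times. We assume a fixed number $K\ge2$ of distinguishable clusters, intensities of Sobolev smoothness at least $3/2$, and activation times that overlap between clusters by a fixed margin. The minimax squared error for the connecting intensities, up to relabeling and one common time shift, is then of exact order $m^{-1/5}p^{-6/5}$. Additional smoothness does not improve this rate, and the error decreases only as the tenth root of the number of subjects. The worst case is a cluster whose nodes activate almost simultaneously. A polynomial-time estimator attains the rate through an identity of degree five satisfied by pairwise maxima. The lower bound shows that no tree identity of lower degree exists, and converts this fact into a bound on the Fisher information of the whole network.

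*Key words and phrases.* Dynamic networks, incidental parameters, minimax rates, shape invariant models, stochastic block models.

## 1. Introduction.

In a developing circuit, the delay before two neurons connect has two sources. Both neurons must first become active, and they then wait for a random time whose law depends on their cell types. Conclusions about recruitment concern the second source. For example, one type is thought to recruit another when the second connects to the first faster than it connects to itself. Such comparisons require the waiting time laws of all pairs of types on a common clock.

Zhang and Chen (2024) formalized this problem as the *shape invariant dynamic stochastic block model* (SidSBM). They gave conditions for identifiability, developed least squares estimators, and drew conclusions of the above kind from zebrafish recordings. Two of the questions they left open are how accurately the intensities can be estimated, and how to combine subjects that have no neurons in common. They suggested approaching the first through the theories of block models and of shape invariant models.

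For block models, Gao, Lu and Zhou (2015) and Pensky (2019) obtain minimax rates in static and dynamic settings. Matias, Rebafka and Villers (2018) estimate intensities in continuous time, and Dufour and Olhede (2026) estimate general edge processes by block approximation. These works concern the laws of the observed edges. They do not separate activation times from waiting times.

For shape invariant models, Bigot and Gadat (2010) and Bigot et al. (2013) derive deconvolution rates when the law of the shifts is known. For $J$ curves with $n$ observations each and an unknown shift law, Bigot and Gendre (2013) obtain the risk bound $n^{-1}+(nJ)^{-2\beta/(2\beta+1)}$ when $J$ grows slowly. In these models each curve has its own shift. In a network, each edge is shifted by the maximum of two unknowns, and the maximum is not differentiable where they coincide. To our knowledge, no convergence rate for the SidSBM intensities has been published.

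Activation times are incidental parameters in the sense of Neyman and Scott (1948). Removing such parameters by exact moment restrictions is the idea of functional differencing (Bonhomme (2012)). For networks, see Graham (2017), Bonhomme and Dano (2023) and Chen and Wu (2026). Lower bounds from priors with matching moments are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), among others. The first unmatched moment also governs the rates in Wu and Yang (2020) and Bandeira, Niles-Weed and Rigollet (2020). We use both ideas. Here, however, the relevant moments are indexed by trees, and the mixture likelihood does not factorize over nodes.

In this paper we show that the minimax squared error is of order $m^{-1/5}p^{-6/5}$ for $m\le p^{3/2}$ subjects with $p$ nodes each. The result holds for dense networks with smooth intensities, distinguishable clusters and overlapping activation times, as specified in Section 2. For one subject the rate is $p^{-6/5}$. This is faster than the alignment error $p^{-1}$ suggested by curve registration, and slower than the rate $p^{-4\beta/(2\beta+1)}$ available with known activation times. We derive the estimating equations in Section 3 and give the algorithm in Section 4. Section 5 presents the lower bound. All proofs are in the Supplementary Material that follows Section 6.

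## 2. Dynamic stochastic block model for several subjects.

There are $m$ independent subjects with $p$ nodes each. In each subject, node $i$ has a membership $z_i\in[K]$ and an activation time $v_i\in[0,1]$. These are unknown and nonrandom, and they may differ between subjects. We omit the subject index when possible and write $\mathcal C_q=\{i:z_i=q\}$.

The connecting times $t_{i,j}=t_{j,i}$ are independent over pairs, with intensities

$$\lambda_{i,j}=S^{v_i\vee v_j}f_{z_i,z_j},\qquad S^wf(t)\equiv f(t-w).\tag{1}$$

The functions $f_{q,k}=f_{k,q}\ge0$ are supported in $[0,1]$ and shared by all subjects. They have mass $\pi_{q,k}\le1$, and $t_{i,j}=\infty$ with probability $1-\pi_{z_i,z_j}$. For $m=1$ this is the SidSBM. Write

$$A_{i,j}=\mathbf I(t_{i,j}<\infty),\qquad N_{i,j}(t)=\mathbf I(t_{i,j}\le t),\qquad F_{q,k}(t)=\int_{-\infty}^tf_{q,k}.$$

Each intensity has a *mean waiting time* $\mu_{q,k}=\pi_{q,k}^{-1}\int tf_{q,k}(t)\,dt$ and a *shape* $g_{q,k}=S^{-\mu_{q,k}}f_{q,k}$. We compare cumulative intensities by the pseudometric $\rho(F,F')=\inf_w\|F-S^wF'\|_\infty$.

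**ASSUMPTION 1.** For constants $\kappa,B>0$ and $\beta\ge3/2$, the following hold.

(A1) For all $q,k$, we have $\pi_{q,k}\ge\kappa$ and $\|f_{q,k}\|_{H^\beta(\mathbb R)}\le B$.

(A2) For $q\ne q'$, we have $\max_k\rho(F_{q,k},F_{q',k})\ge\kappa$. If $m\ge2$, then also $\max_{q,k}\rho(F_{q,k},F_{\sigma q,\sigma k})\ge\kappa$ for every permutation $\sigma$ other than the identity.

(A3) In each subject and for each ordered pair $q\ne k$, there is a $v_0$ such that at least $\kappa p$ nodes of $\mathcal C_k$ have $v_i\le v_0$ and at least $\kappa p$ nodes of $\mathcal C_q$ have $v_i\ge v_0+\kappa$.

Let $\Theta$ be the set of parameters satisfying Assumption 1. Since the labels and the origin of time are arbitrary, we use the losses

$$\ell(\hat{\mathbf f},\mathbf f)=\min_\sigma\inf_w\sum_{q,k}\|\hat f_{\sigma q,\sigma k}-S^wf_{q,k}\|_2^2,\qquad
\ell_0(\hat{\boldsymbol\mu},\boldsymbol\mu)=\min_\sigma\inf_w\sum_{q,k}(\hat\mu_{\sigma q,\sigma k}-\mu_{q,k}-w)^2.$$

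Throughout, $c,C,C_0,C_1$ and $p_0$ are positive constants depending only on $K,\kappa,\beta,B$.

**THEOREM 1.** *Fix $K\ge2$, $\beta\ge3/2$, $0<\kappa\le1/(3K)$ and $B\ge B_0$, where $B_0$ depends only on $\beta$. For $p\ge p_0$ and $1\le m\le p^{3/2}$, the following hold.*

(T1) *Algorithm 1, which uses $K,\kappa,B$, runs in polynomial time. With probability at least $1-Cp^{-10}$ it recovers all memberships in all subjects up to one common permutation. Moreover,*

$$\sup_\Theta\mathbb E\{\ell(\hat{\mathbf f},\mathbf f)+\ell_0(\hat{\boldsymbol\mu},\boldsymbol\mu)\}\le Cm^{-1/5}p^{-6/5}.$$

(T2) *All estimators, including those that are given the memberships, satisfy*

$$\sup_\Theta\mathbb E\,\ell(\hat{\mathbf f},\mathbf f)\ge cm^{-1/5}p^{-6/5},\qquad \sup_\Theta\mathbb E\,\ell_0(\hat{\boldsymbol\mu},\boldsymbol\mu)\ge cm^{-1/5}p^{-6/5}.$$

**PROPOSITION 1.** *In the setting of Theorem 1, the following hold.*

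(P1) *The shape estimators in Algorithm 1 satisfy $\mathbb E\min_\sigma\sum_{q,k}\|\hat g_{\sigma q,\sigma k}-g_{q,k}\|_2^2\le Cp^{-3/2}$.*

(P2) *If* (A3) *also holds for $q=k$, there is an estimator with $\mathbb E\,\ell_0\le C/(mp^2)$.*

Condition A1 makes the networks dense and the intensities smooth. Condition A2 quantifies Condition C1 of Zhang and Chen (2024), and its second part allows labels to be matched across subjects. Condition A3 quantifies their overlap Condition C2 for distinct clusters. It requires no separation of activation times within a cluster.

Proposition 1 locates the difficulty. It lies in the *lags*

$$\Delta_{q,k}\equiv\mu_{q,q}-\mu_{q,k},$$

and it arises when a cluster activates nearly in synchrony. The proof of (T2) shows that even the sign of a lag of size $cm^{-1/10}p^{-3/5}$ cannot be determined reliably over $\Theta$. The lower bound remains valid if all four identifiability conditions of Zhang and Chen (2024) are imposed as well.

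**REMARK 1.** Some quantitative overlap is needed for uniform consistency. Let $m=1$, $K=2$ and $\pi_{1,2}\le1/2$. Let cluster 1 activate at time $0$, except for one node at $1/2$. Let cluster 2 activate at time $1$, except for one node at $1/4$. The two ranges overlap. Now advance all of cluster 2 by $1/8$, and delay $f_{1,2}$ and $f_{2,2}$ by $1/8$. This changes $\Delta_{1,2}$ by $1/8$ but changes the law of only one edge.

## 3. Estimation procedure.

Fix $q\ne k$. By (A3), many nodes of $\mathcal C_q$ activate after a set of *anchor* nodes in $\mathcal C_k$. For such nodes, put

$$x_i=\sqrt p\,(\mu_{q,k}+v_i),\qquad y_{i,j}=\sqrt p\,(\mu_{q,q}+v_i\vee v_j),\qquad \gamma=2\sqrt p\,\Delta_{q,k}.$$

The edges from $i$ to the anchors measure $x_i$ with variance $O(1)$. The single edge $(i,j)$ measures $y_{i,j}$ with variance $O(p)$. These quantities satisfy

$$d_{ij}\equiv2y_{i,j}-x_i-x_j=\gamma+|x_i-x_j|.\tag{2}$$

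Substituting estimates of the $x_i$ into (2) produces a bias of order one when the $x_i$ are equal. The resulting squared error for $\Delta_{q,k}$ is of order $p^{-1}$, however large $m$ is.

We use polynomial consequences of (2) instead. Call a monomial in $x$ and $y$ a *forest monomial* if its $y$-factors are distinct edges forming a forest. Averages of such monomials can be estimated with variance $O(p^{-1})$ when the $x_i$ are bounded. With $x_{ij}=x_i-x_j$, define

$$\begin{aligned}
R_3&=d_{12}d_{13}x_{23}+d_{12}d_{23}x_{31}+d_{13}d_{23}x_{12}+x_{12}x_{23}x_{31},\\
R_2&=d_{12}x_{12}+d_{23}x_{23}+d_{13}x_{31},\\
H&=d_{14}x_{32}+d_{24}x_{13}+d_{34}x_{21},
\end{aligned}$$

and

$$P_0=1,\quad P_1=d_{12},\quad P_2=\tfrac12\{x_{12}^2-(d_{13}-d_{23})(d_{14}-d_{24})\},\quad P_4=R_2H,\quad P_5=-R_3H.$$

Each $P_r$ is a linear combination of forest monomials of degree $r$.

**LEMMA 1.** (i) *Adding $\gamma$ to every $d_{ij}$ leaves the polynomials $P_2,P_4$ unchanged and turns $P_5$ into $P_5+\gamma P_4$.*

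(ii) *If $d_{ij}=|x_{ij}|$ for all $i,j$, then $P_5=0$.*

(iii) *Let $x_1,\dots,x_4$ be bounded and i.i.d., with $d_{ij}=|x_{ij}|$. Put $G=\mathbb E|x_{12}|$, $I=\mathbb E(x_{21})_+(x_{32})_+$ and $J=\mathbb EP_4$. Then*

$$\mathbb EP_2=G^2-4I,\qquad J\ge3I^2.$$

Lemma 1 gives two ways to find $\gamma$. Under (2), the equation $P_5=\gamma P_4$ holds exactly, and it is informative when $J$ is large. When $J$ is small, $\mathbb EP_1-(\mathbb EP_2)^{1/2}$ is within $CJ^{1/4}$ of $\gamma$. If the pooled averages have error $\epsilon=(mp)^{-1/2}$, the two errors $\epsilon/J$ and $J^{1/4}$ balance at $\epsilon^{1/5}$. This is the source of the exponent in Theorem 1.

## 4. Algorithm.

*Clustering step.* We use the dissimilarity of Zhang, Levina and Zhu (2017). Let $b=p^{-1/3}$, and fix a subject and a node $i$. In the network with $i$ deleted, set $N_{j,j}=0$ and

$$\langle N_j,N_l\rangle=\frac1p\sum_r\int_0^2N_{j,r}N_{l,r},\qquad D(j,j')=\max_{l\ne j,j'}|\langle N_j-N_{j'},N_l\rangle|.$$

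Greedily choose a maximal set of centers with pairwise $D>C_1b$, where $C_1$ is fixed in Section S2. Form groups by attaching every other node to a center within $C_1b$. Let $\hat\Lambda_{i,j}$ be the average of $N_{i,l}$ over the group of $j$, and let $\hat\Lambda_{i,i}=0$.

Put $i$ and $i'$ in the same cluster if $p^{-1}\sum_j\rho(\hat\Lambda_{i,j},\hat\Lambda_{i',j})\le\kappa^2/2$. Label the clusters of each subject so that, in every block $(q,k)$, the average $\rho$-distance between its entries of $\hat\Lambda$ and those of subject 1 is at most $\kappa/2$.

*Anchoring step.* In each subject, split the nodes into $\mathcal V_0,\mathcal V_1$ by fair coins. Give $i\in\mathcal V_1$ the score $p^{-1}\sum_{j\in\mathcal V_0}A_{i,j}t_{i,j}$, with $0\cdot\infty=0$. Let $n=\lfloor\kappa p/18\rfloor$.

For the pair $q\ne k$, let $\mathcal L$ be the $5n$ highest-scoring nodes of $\mathcal C_q\cap\mathcal V_1$. Let $\mathcal A$ be the $6n$ lowest-scoring nodes of $\mathcal C_k\cap\mathcal V_1$, split into equal parts $\mathcal A_0,\dots,\mathcal A_5$. Write $\bar t(i,\mathcal B)$ for the mean of the finite connecting times from $i$ to a set $\mathcal B$, and put

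$$\hat x_i^{(l)}=\sqrt p\,\bar t(i,\mathcal A_l),\qquad i\in\mathcal L,\quad l=0,\dots,5.$$

*Windowing step.* Sort $\mathcal L$ by the pilot values $\hat x_i^{(0)}$ into consecutive blocks $\mathcal L_1,\dots,\mathcal L_5$ of size $n$. With $C_0$ as in (7) below, classify subject $s$ as follows.

- It is *dispersed* if the range of the pilots on $\mathcal L_2\cup\mathcal L_3\cup\mathcal L_4$ exceeds $\log p$.
- Otherwise, it is *tight* if their range on $\mathcal L_3$ is at most $10+C_0$. Set $\mathcal W_s=\mathcal L_3$ and $M_s=1$.
- Otherwise, it is *loose*. Set $\mathcal W_s=\mathcal L_2\cup\mathcal L_3\cup\mathcal L_4$ and $M_s=\log p$.

*Lag step.* If some subject is dispersed, use the first such subject to compute

$$\hat\gamma=\frac2n\sum_{i\in\mathcal L_5}\{\sqrt p\,\bar t(i,\mathcal L_1)-\hat x_i^{(1)}\}.\tag{3}$$

Otherwise, form $\tilde P_r$ from $P_r$ by two substitutions. Replace $y_{i,j}$ by $\sqrt p\,t_{i,j}$. Replace $x_i^a$ by the average of all products of $a$ distinct members of $\hat x_i^{(1)},\dots,\hat x_i^{(5)}$. Let $U_{s,r}$ be the average, over ordered quadruples of distinct nodes in $\mathcal W_s$, of $\tilde P_r$ times the indicator that all six pairs connect. Put $\bar U_r=m^{-1}\sum_sM_s^{-5}U_{s,r}$ and

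$$\hat\gamma=\begin{cases}\bar U_5/\bar U_4,&\text{if }\bar U_4\ge(mp)^{-2/5},\\[4pt]
\displaystyle\frac1m\sum_s\left\{\frac{U_{s,1}}{U_{s,0}}-\left(\frac{U_{s,2}}{U_{s,0}}\right)_+^{1/2}\right\},&\text{otherwise.}\end{cases}\tag{4}$$

Let $\hat\Delta_{q,k}$ be $\hat\gamma/(2\sqrt p)$ clipped to $[-1,1]$.

*Shape step.* Use subject 1. For $g_{q,k}$, take the residuals $t_{i,j}-\hat x_i^{(0)}/\sqrt p$ on the pairs $\mathcal P=\mathcal L\times\mathcal A_1$. For $g_{q,q}$, use any $k\ne q$ and take the residuals $t_{i,j}-(\hat x_i^{(0)}\vee\hat x_j^{(0)})/\sqrt p$ on the set $\mathcal P$ of pairs within $\mathcal L$.

Call the residuals $r_e$, and let $\bar r$ be the mean of the finite ones. Define $\hat g$ by its Fourier transform

$$\mathbf I(|\omega|\le\sqrt p)\,|\mathcal P|^{-1}\sum_{e\in\mathcal P}A_e\exp\{\mathrm i\omega(r_e-\bar r)\}.$$

> **Algorithm 1: Estimation of shifted connecting intensities**
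>
> **Input:** the $m$ networks and $K,\kappa,B$.
>
> Run the clustering step.
>
> For each $q\ne k$, run the anchoring, windowing, lag and shape steps.
>
> Set $\hat\mu_{1,1}=0$ and $\hat\mu_{q,q}=\hat\Delta_{q,1}-\hat\Delta_{1,q}$ for $q\ge2$.
>
> Set $\hat\mu_{q,k}=\hat\mu_{q,q}-\hat\Delta_{q,k}$ for $q\ne k$.
>
> **Output:** the memberships, $\hat{\boldsymbol\mu}$, and $\hat f_{q,k}=S^{\hat\mu_{q,k}}\hat g_{q,k}$. If a step is undefined, output zero estimates.

Every step takes polynomial time. In particular, it suffices to evaluate $\rho$ on a grid of mesh $b$.

## 5. Lower bound.

We let cluster 1 activate within a short window and vary the law of its activation times so as to hide a change in its lag.

A *decorated tree* $\mathsf T$ is a finite tree with an integer $a_i\ge0$ at each vertex. Its *degree* is its number of edges plus $\sum_ia_i$. For a finite measure $\nu$ on $[0,1]$, define

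$$\tau_{\mathsf T}(\nu,\theta)=\int\prod_iu_i^{a_i}\prod_{\{i,j\}\in\mathsf T}(\theta+u_i\vee u_j)\prod_i\nu(du_i).$$

The decorations will count edges to anchors, and $\theta$ will be the rescaled lag.

**PROPOSITION 2.** *There exist $\theta_0\in(0,1]$ and probability measures $\nu_\theta$, $|\theta|\le\theta_0$, on a fixed finite subset of $[0,1]$ with at least two points, with the following properties. The weights are positive and continuously differentiable in $\theta$. For every $\mathsf T$ of degree at most four, $\tau_{\mathsf T}(\nu_\theta,\theta)$ does not depend on $\theta$.*

Let $h=\psi^{10}$ be a probability density, where $\psi\in C^\infty(\mathbb R)$ is positive on $(0,1/2)$ and zero elsewhere. Let $\tilde h=(1-p^{-5})h+p^{-5}h_*$, where $h_*$ is the logistic density. Put

$$\varsigma_\theta^2=5-\iint(\theta+u\vee u')^2\,\nu_\theta(du)\,\nu_\theta(du')\ge1.$$

Consider the following experiment on at most $p$ vertices. Every pair of vertices is an *internal* edge. There are also *pendant* edges, each with only one endpoint. Each vertex meets at most $p$ edges in total. We observe

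$$Y_e=X_e+\delta w_e,\qquad w_e=\begin{cases}\theta+u_i\vee u_j+\varsigma_\theta\varepsilon_e,&e=\{i,j\},\\ u_i,&e\text{ pendant at }i.\end{cases}\tag{5}$$

Here the $u_i\sim\nu_\theta$, the $X_e\sim\tilde h$ and the uniform signs $\varepsilon_e$ are all independent and unobserved.

**PROPOSITION 3.** *Let $\delta=\eta/\sqrt p$, where $\eta$ is below a sufficiently small constant. Uniformly in $|\theta|\le\theta_0$, the Fisher information for $\theta$ in* (5) *satisfies*

$$\mathcal I(\theta)\le C(p\eta^{10}+\eta^6).$$

For $\eta\gg p^{-1/4}$, the laws in (5) are easily distinguished from pure noise, so they must be compared with one another directly. Rush et al. (2023) study comparisons of two planted models for low-degree tests. We need a bound for all tests. We obtain it by writing the score as a conditional expectation of a sum over connected subgraphs, using the polymer representation from statistical mechanics (Kotecký and Preiss (1986)).

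## 6. Discussion.

Under Assumption 1 and for $m\le p^{3/2}$, memberships can be recovered and matched across subjects without error, with high probability. The limiting task is to place the waiting times on a common clock. In the worst case, the error in this task decreases only as $m^{-1/10}$. By (P2), it decreases as $m^{-1/2}$ when every cluster contains well separated early and late nodes. The spread of activation times within a cluster therefore matters when an estimated lag is read as evidence of recruitment.

Several questions remain open. The range $m\le p^{3/2}$ enters both bounds, and we have not determined the rate beyond it. We have not treated sparse networks or smoothness below $3/2$. We also do not know the risk of the least squares estimators of Zhang and Chen (2024). Finally, Algorithm 1 is designed to attain the rate, and its constants have not been tuned for small networks.

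## SUPPLEMENTARY MATERIAL

Throughout, $p$ is large. An event is *typical* if its complement has probability $O(p^{-a})$ for every fixed $a$. An intersection of polynomially many events that are uniformly typical is typical.

### S1. Proof of Lemma 1.

Since $x_{12}+x_{23}+x_{31}=0$, adding $\gamma$ to every $d_{ij}$ fixes $R_2$ and $H$, and sends $R_3$ to $R_3-\gamma R_2$. It also fixes $P_2$. This proves (i).

Now let $d_{ij}=|x_{ij}|$. The polynomials $R_2,R_3,H$ are alternating in the indices $1,2,3$. We may therefore take $x_{21}=a\ge0$ and $x_{32}=a'\ge0$. The four terms of $R_3$ equal $aa'(a+a')$ with signs $-,+,-,+$. This proves (ii).

For (iii), let $a,a'$ be the gaps of the sorted triple. Symmetrization gives

$$\mathbb Ed_{12}d_{13}=\tfrac13\mathbb E(a^2+a'^2+3aa'),\qquad \tfrac12\mathbb Ex_{12}^2=\tfrac13\mathbb E(a^2+a'^2+aa'),\qquad \mathbb Eaa'=6I.$$

Hence $\mathbb EP_2=\frac12\mathbb Ex_{12}^2-\mathbb Ed_{12}d_{13}+G^2=G^2-4I$.

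Given $x_1,x_3$, put $\chi(x,x')=(x\wedge x'-x_1)_+(x_3-x\vee x')_+$ and $\phi(x)=\chi(x,x)$. For $x_1<x_2<x_3$, direct substitution gives $R_2=2\phi(x_2)$ and $H=2\chi(x_2,x_4)$. Thus

$$J=24\,\mathbb E\,\phi(x_2)\chi(x_2,x_4)=12\,\mathbb E\{\phi(x_2)+\phi(x_4)\}\chi(x_2,x_4).$$

If $x\le x'$ both lie in the left half of $[x_1,x_3]$, then $\chi(x,x')\ge\phi(x)/2$. If both lie in the right half, then $\chi(x,x')\ge\phi(x')/2$. In either case the last integrand is at least $\phi(x)\phi(x')/2$.

Let $\phi_-,\phi_+$ be the integrals of $\phi$ over the two halves under the law of $x_2$. Since $\mathbb E(\phi_-+\phi_+)=I$,

$$J\ge6\,\mathbb E(\phi_-^2+\phi_+^2)\ge3\,\mathbb E(\phi_-+\phi_+)^2\ge3I^2.\qquad\square$$

### S2. Recovery of the memberships.

Let $\Lambda_{j,l}=S^{v_j\vee v_l}F_{z_j,z_l}$. By (A1), these functions are uniformly Lipschitz. Fix a subject and the deleted node $i$. By Hoeffding's inequality, typically

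$$|\langle N_j,N_l\rangle-\langle\Lambda_j,\Lambda_l\rangle|\le b\quad\text{for all }j\ne l.$$

Divide the nodes into at most $C/b$ cells according to $(z_j,\lfloor v_j/b\rfloor)$. Within a cell, $\|\Lambda_j-\Lambda_{j'}\|\le Cb$, so $D\le C_1b$ for a suitable $C_1$. Hence there are at most $C/b$ groups.

Call a node *regular* if its cell has at least three nodes and it is not among the $\lceil\sqrt b\,p\rceil$ earliest. At most $C\sqrt b\,p$ nodes are irregular. Suppose that $j$ has center $o$ and that $l$ is regular. The cell of $l$ contains a node other than $j$ and $o$, so $|\langle\Lambda_j-\Lambda_o,\Lambda_l\rangle|\le Cb$. For regular $j,j'$ in one group, taking $l=j$ and $l=j'$ gives

$$\|\Lambda_j-\Lambda_{j'}\|^2\le Cb.\tag{6}$$

Every cluster has at least $\kappa p$ nodes. Therefore (A2), the Lipschitz property and (6) force $z_j=z_{j'}$. For each of the $\lceil\sqrt b\,p\rceil$ earliest nodes $l$,

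$$\Big|\int_0^2(\Lambda_{j,l}-\Lambda_{j',l})\Big|\ge\kappa|v_j-v_{j'}|.$$

Thus (6) also gives $|v_j-v_{j'}|\le Cb^{1/4}$.

All but $Cb^{1/4}p$ nodes $j$ are regular and lie in a group of size at least $\sqrt p$ whose irregular fraction is at most $b^{1/4}$. The groups are independent of the edges at $i$. Hoeffding's inequality on a time grid, together with monotonicity, shows that typically $\|\hat\Lambda_{i,j}-\Lambda_{i,j}\|_\infty\le Cb^{1/4}$ for all these $j$. Consequently, typically

$$\max_i\frac1p\sum_j\|\hat\Lambda_{i,j}-\Lambda_{i,j}\|_\infty\le Cb^{1/4}$$

in every subject.

The quantity $p^{-1}\sum_j\rho(\Lambda_{i,j},\Lambda_{i',j})$ is zero if $z_i=z_{i'}$, and at least $\kappa^2$ otherwise. Hence every partition is recovered. By the second part of (A2), only the correct matching with subject 1 passes the labeling test.

Both losses of the algorithm are always at most $C\sqrt p$. By summing over the $K!$ possible labelings, it now suffices to analyze the remaining steps with the true memberships.

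### S3. Estimation of the lags.

Fix $q\ne k$ and put $\eta=(mp)^{-1/10}$. The condition $m\le p^{3/2}$ is equivalent to $p^{-1}\le\eta^4$. We show that $\mathbb E(\hat\Delta_{q,k}-\Delta_{q,k})^2\le C\eta^2/p$.

*Anchors.* Typically, each of the two sets in (A3) has at least $\kappa p/3\ge6n$ nodes in each of $\mathcal V_0$ and $\mathcal V_1$. The expected score of a node with membership $z$ and activation time $v$ is

$$\frac1p\sum_{j\in\mathcal V_0}\pi_{z,z_j}(\mu_{z,z_j}+v\vee v_j).$$

This function is nondecreasing in $v$, with slope at least $\kappa^2/3$ for $v\ge v_0$. Typically, every score differs from its mean by less than $\kappa^3/18$. It follows that $v_j\le v_0+\kappa/3$ on $\mathcal A$ and $v_i\ge v_0+2\kappa/3$ on $\mathcal L$.

The sets $\mathcal L,\mathcal A$ were chosen without using edges inside $\mathcal V_1$. Typically, each $i\in\mathcal L$ connects to at least $\kappa n/2$ nodes of each $\mathcal A_l$. Given these indicators, the errors $\hat x_i^{(l)}-x_i$ are independent, centered and sub-Gaussian with a constant parameter. By their tail bound and Rosenthal's inequality, there is a constant $C_0$ for which the pilot errors $e_i=\hat x_i^{(0)}-x_i$ typically satisfy

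$$\max_i|e_i|<\tfrac12\log p,\qquad n^{-1}\sum_{i\in\mathcal L}|e_i|^{10}\le C_0.\tag{7}$$

From now on, condition on the split, the edges meeting $\mathcal V_0$, the edges from $\mathcal L$ to $\mathcal A_0$, and the indicators between $\mathcal L$ and $\mathcal A$. Assume that the typical events above hold. The windows are then fixed.

*A dispersed subject.* By (7), all of $\mathcal L_1$ activates before all of $\mathcal L_5$. Typically, each node of $\mathcal L_5$ has at least $\kappa n/2$ edges to $\mathcal L_1$. Given these indicators, the terms of (3) are independent, with mean $\gamma/2$ and bounded variance. The mean squared error of $\hat\gamma$ is at most $C/p\le C\eta^2$.

*Centering.* Suppose that no subject is dispersed. In subject $s$, let $a_s$ be any pilot value in $\mathcal W_s$. Subtract $a_s$ from all $x$-variables and $a_s+\gamma/2$ from all $y$-variables, both true and observed. The true values then satisfy $d_{ij}=|x_{ij}|$, and (7) gives

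$$|\mathcal W_s|^{-1}\sum_{i\in\mathcal W_s}(1+|x_i|)^{10}\le CM_s^{10}.\tag{8}$$

Our substitute for a polynomial in $x_i$ is the unique symmetric multiaffine function of the five copies that agrees with it on the diagonal. The substitution therefore commutes with translations. By Lemma 1(i), centering subtracts exactly $\gamma$ from both branches of (4) and does not change $\bar U_4$. We may thus work with centered variables and bound $\mathbb E\hat\gamma^2$.

*Moments.* Let $\langle P_r\rangle_s$ be the mean of $P_r$ under i.i.d. sampling from the true values in $\mathcal W_s$. Define $G_s,I_s,J_s$ accordingly. Put $\pi=\pi_{q,q}$. Then $\mathbb EU_{s,r}$ is $\pi^6$ times the average of $P_r$ over distinct quadruples. We claim that

$$\mathbb EU_{s,5}=0,\qquad|\mathbb EU_{s,r}-\pi^6\langle P_r\rangle_s|\le CM_s^r/p,\qquad\operatorname{Var}U_{s,r}\le CM_s^{2r}/p.\tag{9}$$

The first statement is Lemma 1(ii). The second follows from (8), since a fraction $O(p^{-1})$ of quadruples has a repeated node.

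For the third, evaluate one forest monomial on two quadruples. The two terms are independent if the quadruples are disjoint. Suppose that they share $l\ge1$ nodes, and let $\bar x$ be the largest value of $1+|x_i|$ on their union. The expectation of the product factorizes over edges and copies, each of which occurs at most twice:

- a variable occurring once contributes at most $C\bar x$;
- a copy occurring twice contributes at most $C\bar x^2$;
- an edge time occurring twice contributes at most $Cp\bar x^2$.

The repeated edge times form a forest on the shared nodes, so there are at most $l-1$ of them. The covariance is therefore at most $Cp^{l-1}\bar x^{2r}$ in absolute value. Such pairs of quadruples form a fraction $O(p^{-l})$ of all pairs, and (8) proves (9).

*First branch.* Subjects are independent, so (9) gives $\mathbb E\bar U_5^2\le C\eta^{10}$ and $\operatorname{Var}\bar U_4\le C\eta^{10}$. Hence

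$$\mathbb E\,\hat\gamma^2\,\mathbf I(\bar U_4\ge\eta^4)\le C\eta^{10}/\eta^8=C\eta^2.$$

*Second branch.* By the bounded differences inequality, typically $U_{s,0}\ge\kappa^6/2$ for all $s$. Restrict expectations to this event. By (9), the errors $\zeta_{s,r}=U_{s,r}/U_{s,0}-\langle P_r\rangle_s$ have second moments at most $CM_s^{2r}/p$. By Lemma 1(iii), the $s$th summand in (4) equals

$$\zeta_{s,1}+G_s-(G_s^2-4I_s+\zeta_{s,2})_+^{1/2}.$$

For a tight subject, its absolute value is at most $|\zeta_{s,1}|+2I_s^{1/2}+|\zeta_{s,2}|^{1/2}$.

For a loose subject, pairs from $\mathcal L_2\times\mathcal L_4$ and (7) give

$$G_s\ge\tfrac29\Big(10+C_0-n^{-1}\sum_{i\in\mathcal L}|e_i|\Big)\ge1.$$

The absolute value of the summand is then at most $|\zeta_{s,1}|+4I_s+|\zeta_{s,2}|$.

Put $\bar J=m^{-1}\sum_sM_s^{-5}J_s$. Using $I_s\le J_s^{1/2}$ and concavity, we obtain

$$|\hat\gamma|\le C\bar J^{1/4}+C(\log p)^{5/2}\bar J^{1/2}+\zeta,\qquad\mathbb E\zeta^2\le Cp^{-1/2}.$$

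On $\{\bar U_4<\eta^4\}$, (9) gives $\pi^6\bar J\le\eta^4+|\bar U_4-\mathbb E\bar U_4|+C/p$. Thus $\mathbb E\,\bar J\,\mathbf I(\bar U_4<\eta^4)\le C\eta^4$, and

$$\mathbb E\,\hat\gamma^2\,\mathbf I(\bar U_4<\eta^4)\le C\{\eta^2+(\log p)^5\eta^4+p^{-1/2}\}\le C\eta^2.$$

After clipping, the atypical events contribute $O(p^{-10})$. This proves the bound for $\hat\Delta_{q,k}$. Since $\mu_{q,q}-\mu_{1,1}=\Delta_{q,1}-\Delta_{1,q}$, we conclude that, for all $q,k$,

$$\mathbb E(\hat\mu_{q,k}-\mu_{q,k}+\mu_{1,1})^2\le Cm^{-1/5}p^{-6/5}.\tag{10}$$

### S4. Proofs of Proposition 1 and (T1).

For (P1), condition only on the split, the edges meeting $\mathcal V_0$, and the pilot edges, and assume the corresponding typical events of Section S3. Each finite residual can be written as $r_e=r_0+\alpha_e+\xi_e$. Here $r_0$ and the $\alpha_e$ are fixed, $\sum_e\alpha_e=0$, and $|\mathcal P|^{-1}\sum_e\alpha_e^2\le C/p$ by (7). The pairs $(A_e,\xi_e)$ are independent, and $\xi_e$ has subdensity $g$ on $\{A_e=1\}$.

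The sum $\sum_eA_e(\alpha_e+\xi_e)$ has mean zero and variance $O(p^2)$. Typically $\sum_eA_e\ge cp^2$. Hence $\bar r-r_0$ has second moment $O(p^{-2})$.

Let $g^\circ$ be the estimator formed with $r_0$ in place of $\bar r$, and let $\varphi$ be the Fourier transform of $g$. At a frequency $|\omega|\le\sqrt p$, the transform of $g^\circ$ has variance at most $Cp^{-2}$. Because $\sum_e\alpha_e=0$, its bias is at most $C\omega^2|\varphi(\omega)|/p$. By Plancherel's identity and $\beta\ge3/2$,

$$\mathbb E\|g^\circ-g\|_2^2\le Cp^{-3/2}+\frac C{p^2}\int_{|\omega|\le\sqrt p}\omega^4|\varphi|^2+\int_{|\omega|>\sqrt p}|\varphi|^2\le Cp^{-3/2}.$$

Since $\hat g$ is a translate of $g^\circ$, we have $\|\hat g-g\|_2\le\|g^\circ-g\|_2+|\bar r-r_0|\,\|g'\|_2$. This proves (P1).

For (P2), let $\mathcal A'$ be the $6n$ lowest-scoring nodes of $\mathcal C_q\cap\mathcal V_1$. The anchor argument with $k=q$ shows that typically $\mathcal A'$ activates before $\mathcal L$. Average $\bar t(i,\mathcal A')-\bar t(i,\mathcal A)$ over $i\in\mathcal L$ and over subjects, and clip to $[-1,1]$. Given typical sets and indicators, these $5mn$ terms are independent, with mean $\Delta_{q,k}$ and variance $O(p^{-1})$. This proves (P2).

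Finally,

$$\|\hat f_{q,k}-S^{-\mu_{1,1}}f_{q,k}\|_2\le\|\hat g_{q,k}-g_{q,k}\|_2+C|\hat\mu_{q,k}-\mu_{q,k}+\mu_{1,1}|.$$

Since $p^{-3/2}\le m^{-1/5}p^{-6/5}$, the shape bound, (10) and Section S2 prove (T1). $\square$

### S5. Proof of Proposition 2.

Let $\mathcal T$ be the finite set of isomorphism classes of decorated trees of degree at most four. It includes the single undecorated vertex, for which $\tau_{\mathsf T}$ is the total mass. We show that the functions $\tau_{\mathsf T}(\cdot,0)$, $\mathsf T\in\mathcal T$, are algebraically independent.

*Words.* Consider the real vector space spanned by words in the letters $0,1,2,\dots$. The *shuffle product* of two words is the sum of all their interleavings. We use the theorem of Radford (1979) that this algebra is a polynomial algebra, freely generated by a set of nonempty words (the Lyndon words).

Let $\mathfrak m$ be the span of the nonempty words. Elements of $\mathfrak m$ that are linearly independent modulo $\mathfrak m^2$ have independent linear parts in the generators. They are therefore algebraically independent.

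An ordering of the vertices of a decorated forest defines a word. The letter at vertex $i$ is $a_i$ plus the number of its neighbors that precede it. Let $\Phi$ of the forest be the sum of these words over all orderings. Then $\Phi$ sends disjoint unions to shuffle products.

Deleting a final letter $r$, with value zero on words that do not end in $r$, is a derivation of the shuffle product. So is deleting an initial letter $r$. Let $\partial_r$ be the first operation minus the second. It annihilates one-letter words, so it preserves both $\mathfrak m$ and $\mathfrak m^2$.

Deleting a nonleaf vertex disconnects a tree. Hence, for a tree with at least two vertices,

$$\partial_r\Phi(\mathsf T)\equiv\Phi(D_r\mathsf T)\pmod{\mathfrak m^2},\qquad D_r\mathsf T=\sum_{\substack{i\text{ leaf}\\a_i=r-1}}(\mathsf T-i)-\sum_{\substack{i\text{ leaf}\\a_i=r}}(\mathsf T-i)^+.$$

The superscript $+$ raises the decoration of the neighbor of $i$ by one. The maps $D_r$ preserve the span of $\mathcal T$.

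*Independence.* The space $\mathfrak m^2$ is graded by word length, and one-vertex trees give distinct letters. By induction on the number of vertices, the $\Phi(\mathsf T)$ are independent modulo $\mathfrak m^2$ if $(D_r)_{r\ge0}$ is injective on the span of the trees in $\mathcal T$ of each size $2,3,4,5$. We check these cases.

*Two vertices.* Encode an edge with decorations $a,b$ by $x^ay^b+x^by^a$, and a single vertex by $y^a$. Then $\sum_rx^rD_r$ is multiplication by $x-y$, which is injective.

*Three vertices.* Encode the path $(a,b,c)$ by $x^ay^bz^c+x^cy^bz^a$. A linear combination is a polynomial $P$ of degree at most two that is symmetric in $x,z$. Its image under $\sum_rx^rD_r$ is

$$(x-y)P(x,y,z)+(x-z)P(x,z,y).$$

If this vanishes, then $P(x,y,x)=0$. Symmetry then forces $P=\lambda(x-z)^2$. The image is $\lambda(x-y)(x-z)(2x-y-z)$, so $\lambda=0$.

*Four or five vertices.* The map $D_0$ alone is injective, since the images in the following table are linearly independent. A marked vertex has decoration one, and all other vertices have decoration zero.

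| $\mathsf T$ | $-D_0\mathsf T$ |
|---|---|
| four-vertex star | $3(0,1,0)$ |
| four-vertex path | $2(1,0,0)$ |
| $\mathsf T_1$: four-vertex star, center marked | $3(0,2,0)$ |
| $\mathsf T_2$: four-vertex star, one leaf marked | $2(1,1,0)$ |
| $\mathsf T_3$: four-vertex path, one end marked | $(1,0,1)$ |
| $\mathsf T_4$: four-vertex path, one inner vertex marked | $(2,0,0)+(1,1,0)$ |
| five-vertex star | $4\mathsf T_1$ |
| five-vertex path | $2\mathsf T_3$ |
| the remaining five-vertex tree | $\mathsf T_2+2\mathsf T_4$ |

Thus the $\Phi(\mathsf T)$, $\mathsf T\in\mathcal T$, are algebraically independent.

*Measures.* For a finitely supported $\nu$ of mass $|\nu|$, let $Q_\nu$ be the nondecreasing step function that carries Lebesgue measure on $[0,|\nu|]$ to $\nu$. Evaluate a word $r_1\cdots r_l$ at $\nu$ by

$$\int_{0<s_1<\dots<s_l<|\nu|}\prod_{i=1}^lQ_\nu(s_i)^{r_i}\,ds.$$

Splitting a product of simplices by the order of the coordinates shows that evaluation turns shuffle products into products (Ree (1958)). The same splitting shows that $\Phi(\mathsf T)$ evaluates to $\tau_{\mathsf T}(\nu,0)$.

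The value of a word of length $l$ is a homogeneous polynomial of degree $l$ in the weights of $\nu$. The product of the weights at $u_1<\dots<u_l$ has coefficient $\prod_iu_i^{r_i}$. Consequently, no nonzero combination of words vanishes at all measures supported on finitely many dyadic points.

Let $\mathfrak p_N$ be the ideal of polynomial relations among the $\tau_{\mathsf T}(\cdot,0)$ for measures on the grid of mesh $2^{-N}$. Each $\mathfrak p_N$ is prime, being the kernel of a homomorphism into a polynomial ring. These ideals decrease with $N$, and we have shown that their intersection is zero. Chains of primes in a polynomial ring in finitely many variables have bounded length. Hence $\mathfrak p_N=0$ for some $N$.

By the Jacobian criterion for algebraic independence, the derivative of $(\tau_{\mathsf T}(\nu,0))_{\mathsf T\in\mathcal T}$ in the weights is surjective at some $\nu_0$ with positive weights on this grid. By homogeneity, we may take $|\nu_0|=1$. The implicit function theorem now gives $\nu_\theta$. Its mass stays equal to one because the mass is one of the $\tau_{\mathsf T}$. $\square$

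### S6. Proof of Proposition 3.

Let $\mathbb Q$ be the law under which all $Y_e$ are independent with density $\tilde h$. Norms in this section are in $L^2(\mathbb Q)$, and a dot denotes $\partial/\partial\theta$.

*Single edges.* For $r\le3$ we have $|h^{(r)}|\le Ch^{1-r/10}$. Also, $\tilde h\ge cp^{-5}$ on the support of $h$. Therefore

$$|(\log\tilde h)'|\le C\sqrt p,\qquad\int(\tilde h^{(r)})^2/\tilde h\le C.$$

Let $L_e=\mathbb E_\varepsilon\,\tilde h(Y_e-\delta w_e)/\tilde h(Y_e)$ be the likelihood ratio of edge $e$ given $u$. The first bound gives $C^{-1}\le L_e\le C$. With $\psi_r=(-1)^r\tilde h^{(r)}/(r!\,\tilde h)$, Taylor's formula then gives

$$L_e-1=\delta\,(\mathbb E_\varepsilon w_e)\,\psi_1(Y_e)+\delta^2(\mathbb E_\varepsilon w_e^2)\,\psi_2(Y_e)+\varrho_e,\qquad\|\varrho_e\|+\|\dot\varrho_e\|\le C\delta^3,\tag{11}$$

uniformly in $u$ and $\theta$. In particular,

$$\|L_e^{-1}-1\|\le C\delta,\qquad\mathbb E_{\mathbb Q}L_e^{-1}=1+\mathbb E_{\mathbb Q}\frac{(L_e-1)^2}{L_e}\le1+C\delta^2.\tag{12}$$

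*Polymers.* A *polymer* is a nonempty connected set $\Gamma$ of internal and pendant edges. Write $V(\Gamma)$ for its vertex set, and put

$$W_\Gamma(Y)=\int\prod_{e\in\Gamma}(L_e-1)\prod_{i\in V(\Gamma)}\nu_\theta(du_i),\qquad\alpha_\Gamma=\delta^{-|\Gamma|}\|\dot W_\Gamma\|.$$

The function $\dot W_\Gamma$ depends only on $(Y_e)_{e\in\Gamma}$ and has $\mathbb Q$-mean zero in each of these coordinates. We have

$$\alpha_\Gamma\le\begin{cases}C\delta^2,&|\Gamma|=1,\\ C\delta,&2\le|\Gamma|\le4\text{ and }\Gamma\text{ has no cycle},\\ C^{|\Gamma|},&\text{always}.\end{cases}\tag{13}$$

The last bound follows from (11) and the product rule. For the second, decorate each vertex of $\Gamma$ with its number of pendant edges, obtaining a tree $\mathsf T$ of degree $|\Gamma|$. The leading term of $W_\Gamma$ is $\delta^{|\Gamma|}\tau_{\mathsf T}(\nu_\theta,\theta)\prod_e\psi_1(Y_e)$, which is constant in $\theta$ by Proposition 2.

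For the first bound, the next term in (11) is constant as well. Indeed, $\mathbb Ew_e^2=5$ for an internal edge, and $\mathbb Ew_e^2=\int u^2\,d\nu_\theta$ is a matched tree moment for a pendant edge.

*The score.* The likelihood ratio of the experiment is $Z=\int\prod_eL_e\prod_i\nu_\theta(du_i)$. Expand $\prod_e\{1+(L_e-1)\}$ and split each edge set into components. This writes $Z$ as a sum of products $\prod W_\Gamma$ over families of vertex-disjoint polymers. Differentiation gives

$$\dot Z=\sum_\Gamma\dot W_\Gamma\int\prod_{e\cap V(\Gamma)=\emptyset}L_e\prod_i\nu_\theta(du_i).$$

By Bayes' formula,

$$\frac{\dot Z}Z=\mathbb E(\Xi\mid Y),\qquad\Xi=\sum_\Gamma\Xi_\Gamma,\qquad\Xi_\Gamma=\dot W_\Gamma(Y)\prod_{e\cap V(\Gamma)\ne\emptyset}L_e^{-1},$$

where the last factors are evaluated at the true $u$. Therefore $\mathcal I(\theta)\le\mathbb E\,\Xi^2$.

*Second moment.* Given $u$, the edges are independent. An edge meeting exactly one of $V(\Gamma),V(\Gamma')$ has its likelihood factor cancelled. An edge meeting neither integrates to one. Hence

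$$\mathbb E(\Xi_\Gamma\Xi_{\Gamma'}\mid u)=\mathbb E_{\mathbb Q}\Big[\dot W_\Gamma\dot W_{\Gamma'}\prod_{e\text{ meets both }V(\Gamma),V(\Gamma')}L_e^{-1}\Big].\tag{14}$$

If the vertex sets are disjoint, the coordinates in $\Gamma$ occur only in $\dot W_\Gamma$, so (14) is zero. Otherwise, integrate in three stages.

1. At most $p(|\Gamma|+1)$ edges outside $\Gamma\cup\Gamma'$ occur. By (12) and $p\delta^2\le1$, they contribute at most $C^{|\Gamma|}$.
2. For an edge in $\Gamma\triangle\Gamma'$, the mean-zero property lets us subtract one from its weight, which is $L_e^{-1}$ or $1$. By (12), integrating that coordinate multiplies the norm by at most $C\delta$.
3. For the edges in $\Gamma\cap\Gamma'$, use $L_e^{-1}\le C$ and the Cauchy–Schwarz inequality.

Since $|\Gamma|+|\Gamma'|+|\Gamma\triangle\Gamma'|=2|\Gamma\cup\Gamma'|$, the absolute value of (14) is at most $\alpha_\Gamma\alpha_{\Gamma'}(C\delta^2)^{|\Gamma\cup\Gamma'|}$. The union $\Gamma''=\Gamma\cup\Gamma'$ is a polymer, and it arises from at most $3^{|\Gamma''|}$ pairs. Thus

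$$\mathcal I(\theta)\le\sum_{\Gamma''}(C\delta^2)^{|\Gamma''|}\max_{\Gamma\subseteq\Gamma''}\alpha_\Gamma^2.$$

Each edge is adjacent to at most $2p$ others. Encoding a polymer by a rooted plane spanning tree of its edge adjacency graph shows that at most $p^2(8p)^{r-1}$ polymers have $r$ edges. For $r\in\{3,4\}$, at most $Cp^r$ of them contain a cycle. By (13),

$$\mathcal I(\theta)\le C\Big\{p^2\delta^6+\sum_{r=2}^4p^{r+1}\delta^{2r+2}+\sum_{r=3}^4(p\delta^2)^r+p\sum_{r\ge5}(Cp\delta^2)^r\Big\}.$$

Since $p\delta^2=\eta^2$ is small, this is at most $C(\eta^6+p\eta^{10})$. $\square$

### S7. Proof of (T2).

Let $\eta=\eta_0(mp)^{-1/10}$ for a small constant $\eta_0$, and let $\delta=\eta/\sqrt p$. In each subject, use $K$ known clusters of nearly equal size. In every cluster except the first, activate half of the nodes at time $0$ and the rest at time $1$. In cluster 1, draw $v_i=1/2+\delta u_i$ with independent $u_i\sim\nu_\theta$.

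Put $\pi_{q,k}=(q+k)/(2K)$, and define

$$f_{1,1}^\theta=\pi_{1,1}\,\mathbb E_\varepsilon S^{1/4+\delta(\theta+\varsigma_\theta\varepsilon)}h,\qquad f_{2,2}^\theta=\pi_{2,2}h,\qquad f_{q,k}^\theta=\pi_{q,k}S^{1/4}h\ \text{ otherwise}.$$

Condition A1 holds with $B_0=\|h\|_{H^\beta}$. The differences between the masses give (A2), and (A3) holds by construction. Moreover, $\Delta_{1,2}=\delta\theta$.

Only two kinds of edges depend on $(\theta,u)$: those inside cluster 1, and those joining cluster 1 to nodes activated at time $0$. Replacing $h$ by $\tilde h$ on these edges changes the joint law by at most $mp^{-3}\le p^{-3/2}$ in total variation.

After this replacement, the data can be generated from $m$ independent copies of (5) without knowing $\theta$. One adds known constants, deletes edges with known probabilities, and appends the remaining edges. Let $\mathbb P_\theta$ be the original mixture law. Proposition 3 gives

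$$\mathrm{TV}(\mathbb P_{\theta_0},\mathbb P_{-\theta_0})\le2p^{-3/2}+\frac12\int_{-\theta_0}^{\theta_0}\sqrt{m\mathcal I(\theta)}\,d\theta\le2p^{-3/2}+C(mp\eta^{10}+m\eta^6)^{1/2}.$$

Here $mp\eta^{10}=\eta_0^{10}$, and $m\eta^6\le\eta_0^6$ because $m\le p^{3/2}$. The distance is at most $1/2$ when $\eta_0$ is small.

The mean of the diagonal entries of $\boldsymbol\mu$ minus the mean of its off-diagonal entries is invariant under relabeling and common shifts. Its values at $\pm\theta_0$ differ by $2\delta\theta_0/K$. Hence the two parameters are at $\ell_0$-distance at least $c\delta^2$.

The same separation holds for $\ell$. Indeed, suppose that $f,\tilde f$ satisfy (A1), with mean waiting times $\mu,\tilde\mu$, and that $\|\tilde f-S^wf\|_2<\kappa$. Their supports must then overlap, so $|w|\le1$ and

$$|\tilde\mu-\mu-w|\le C\|\tilde f-S^wf\|_2.$$

Both $\sqrt\ell$ and $\sqrt{\ell_0}$ are pseudometrics. Any estimator thus gives a test between $\pm\theta_0$ by choosing the nearer parameter, and the two error probabilities of this test sum to at least $1/2$. Both maximal risks are therefore at least

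$$c\delta^2=c\,\eta_0^2\,m^{-1/5}p^{-6/5}.$$

Finally, these parameters satisfy Conditions C1–C4 of Zhang and Chen (2024) unless all $u_i$ in some subject coincide. That event has prior probability at most $me^{-cp}$, so excluding it does not affect the argument. $\square$
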